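# A Coase Theorem for One-to-Many Nash Bargaining with Renegotiation and Varying Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile network operator (MNO) that offloads traffic to third-party access points contracts with their owners (APOs) one at a time. Each pair uses its contract to shift rent away from the other owners, so one pass of Nash bargaining can be inefficient. We show that bilateral renegotiation removes this inefficiency. We assume complete information, transferable utility, finite contract sets, and costless meetings on a public agenda. We also assume that an APO holding its efficient contract cannot be harmed by changes to the other contracts, and that ties are broken without reference to the contract being replaced. No concavity or substitutability is needed. If every two APOs are repeatedly met back to back, the welfare loss decays geometrically, with a half-life polynomial in the numbers of APOs and contracts. Every sufficiently long agenda of this kind is exactly efficient. In markets without externalities, the payoffs approach those of a competitive equilibrium in nonlinear tariffs, and in the limit no APO earns more than under concurrent bargaining. In these markets, for almost all meeting-specific bargaining weights, the conclusions hold in every subgame-perfect equilibrium of the random-proposer game, with no restriction on ties. For periodic agendas and equal weights, an example with exact ties shows that the back-to-back condition is necessary.

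## I. Introduction

### A. Background and Motivations

Leasing WiFi and femtocell capacity lets an MNO relieve congestion without building new sites. The capacity belongs to many independent owners, and each lease is a two-party agreement. The basic question is whether a collection of such agreements puts the traffic where it should go.

Gao, Iosifidis, Huang, Tassiulas, and Li [1] modeled this market as a one-to-many Nash bargaining problem. They concluded that offloading is socially optimal under both sequential and concurrent bargaining, and that the protocol only changes the division of the gains. They asked for a fuller account of how the protocol determines the outcome.

Their efficiency argument holds the traffic of the other bargains fixed. If later bargains respond to earlier ones, the conclusion can fail. The MNO may sign a wasteful contract because it strengthens her position at the next table, or refuse a useful one because the next APO would hold her up. Section IV gives an example with two APOs and a convex serving cost.

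The classical answer, due to Coase [2], is that the parties will renegotiate an inefficient arrangement. The standard formal versions of this answer let a proposer bring everyone into one deal. An MNO that meets one APO at a time cannot do so. An improvement may require changing many contracts, each single change may lose money, and each pair ignores the rents it creates for third parties. It is therefore unclear whether additional meetings help at all.

### B. Contributions

We keep the pairwise Nash bargaining of [1] and let the MNO return to each APO several times before a deadline. A contract is binding until both signers agree to replace it. All players anticipate all later meetings. Throughout, information is complete, utility is transferable, contract sets are finite, and meetings are costless.

**Bargaining Protocol.** The relevant property of an agenda is which APOs are met consecutively. We call a stretch of meetings a *sweep* if every two APOs are met back to back somewhere in it. With $N$ APOs, $\lceil N/2\rceil$ suitably ordered rounds of the sequential protocol of [1] form a sweep.

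**Scope.** The MNO's valuation is arbitrary. For efficiency we require that an APO holding its efficient contract cannot be harmed by the other contracts (Assumption 1). This is automatic in the model of [1], which has no externalities. Except in Theorem 5, ties are broken without reference to the contract being replaced.

Our main results are as follows.

- *Efficiency (Theorem 1).* A bound on the welfare loss halves every $64N^4\kappa/\beta$ sweeps. Here $\kappa$ is the total number of individual contracts, and $\beta>0$ is a lower bound on the MNO's bargaining weight. After finitely many sweeps the loss is zero.
- *Random orders (Theorem 2).* If each round has an independent uniformly random order, announced in advance, the expected losses summed over all horizons are $O(N^3/\beta)$ times the payoff scale. This bound does not depend on the number of contracts.
- *Payoffs (Theorem 3).* Without externalities, the payoffs approach competitive equilibrium payoffs, and hence the core. The order of the early meetings ceases to matter. In the limit, each APO earns at most its concurrent payoff, which reverses the ranking that [1] obtains for one pass.
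- *Necessity (Theorem 4).* With equal weights, a periodic agenda guarantees eventual efficiency, over all markets without externalities and all admissible tie rules, if and only if every two APOs are adjacent in it. The counterexample uses exact ties.
- *All equilibria (Theorem 5).* Without externalities, and for almost all meeting-specific weights, every subgame-perfect equilibrium of the random-proposer game yields these payoffs.

Section II reviews the literature, and Section III gives the model. Section IV solves a single meeting, and Section V treats the whole agenda. Section VI discusses interference and several MNOs, and Section VII concludes. The proofs are in the Appendix.

## II. Literature Review

### A. Mobile Data Offloading

In [1], each APO is met once. Yu, Cheung, and Huang [3] studied sequential one-to-many bargaining over WiFi deployment. They determine the cooperation decisions by backward induction, again with one meeting per partner. Iosifidis *et al.* [4] obtained efficient offloading through a brokered double auction with concave payoffs and price-taking bidders. These works do not consider the revision of signed contracts by forward-looking bargainers.

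### B. Nash Bargaining Theory

Nested applications of Nash's solution [5] are a standard model of ordered negotiations [6]–[8]. The use of an early contract to shift rent from a later party goes back to Aghion and Bolton [9], so the inefficiency of one pass is not new. Stole and Zwiebel [10] and de Fontenay and Gans [11] study agreements that can be reopened without mutual consent, or that depend on breakdowns elsewhere. Collard-Wexler, Gowrisankaran, and Lee [12] give a foundation for the concurrent solution under restrictions on marginal contributions.

The closest results are the efficiency theorems for coalitional bargaining with renegotiation, by Seidmann and Winter [13], Okada [14], Gomes and Jehiel [15], and Hyndman and Ray [16]. We borrow two ideas from this work. One is that veto power makes guaranteed payoffs monotone. The other is Assumption 1, which adapts the efficient state free of negative externalities in [15]. These models allow a proposal to the grand coalition. Our main step, Lemma 3, replaces that possibility by a property of two consecutive bilateral meetings.

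For purely bilateral contracting, Abreu and Manea [17] construct asymptotically efficient equilibria in matching networks. Watson [18] designs a contracting institution that supports efficient equilibria for any underlying game and any connected network. His environment is much broader than ours. Both results assert that a good equilibrium exists. We show, for a star, that backward induction forces efficiency, and we bound the horizon needed.

Finster, Goldberg, Lock, and Tullii [19] study bilateral negotiation by myopic agents in general trading networks. Their offers approach competitive prices when such prices exist, but welfare losses can persist even under full substitutability. Our agents are forward-looking, and their valuations are unrestricted.

## III. System Model

### A. System Description

One MNO faces a set $\mathcal N=\{1,\dots,N\}$ of APOs, with $N\ge2$. A contract with APO $n$ is a pair $(x_n,z_n)$. The term $x_n$ lies in a finite set $\mathcal X_n$ containing a null element $0$. For example, $x_n$ may be a number of offloaded packets. The payment $z_n\in\mathbb R$ goes from the MNO to the APO. Write

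$$\mathcal X=\prod_n\mathcal X_n,\qquad \kappa=\sum_n|\mathcal X_n|.$$

Thus $\kappa=2N$ for binary leases, although there are $2^N$ profiles.

### B. MNO and APO Modeling

Only the contracts in force at the deadline are executed. Under $(x,z)$, the MNO receives $R(x)-\sum_nz_n$ and APO $n$ receives $Q_n(x)+z_n$. The functions $R,Q_n:\mathcal X\to\mathbb R$ are common knowledge and vanish at $x=0$.

The market has *no externalities* if each $Q_n$ depends only on $x_n$. This is the case in [1], where $R$ is the reduction in serving cost and $-Q_n$ is the APO's lost profit. We allow any $R$, so coverage areas may overlap and access points may be complements.

### C. Social Welfare

The social welfare is $\Psi=R+\sum_nQ_n$, and its maximum is $\Psi^o$. The following assumption is in force throughout.

**Assumption 1.** *There is a maximizer $x^o$ of $\Psi$ such that $Q_n(x_n^o,x_{-n})\ge Q_n(x^o)$ for all $n$ and $x_{-n}$.*

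We fix such an $x^o$. Without externalities, any maximizer qualifies.

### D. Bargaining Protocol

An *agenda* is a publicly known sequence of $T$ meetings. We number them backward from the deadline: Step $T$ comes first and Step $1$ comes last. Initially all contracts are $(0,0)$.

In Step $t$, the MNO meets APO $n_t$. They may replace their contract by any other. If they disagree, it stays in force. In either case the result is observed and the agenda continues. The meeting is settled by the Nash bargaining solution (NBS) applied to the two parties' final payoffs. The MNO's weight is $\beta_t\in[\beta,1)$, where $\beta>0$. The symmetric case of [1] is $\beta_t=\beta=1/2$.

A *round* consists of $N$ consecutive meetings, one with each APO. A *sweep* is an interval of steps that contains, for each pair $i\ne j$, two consecutive steps with $\{n_t,n_{t-1}\}=\{i,j\}$.

For even $N$, Walecki's decomposition of the complete graph into Hamiltonian paths [20] gives a sweep of $N/2$ rounds. For odd $N$, add a fictitious APO and then delete it.

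## IV. A Simple One-to-One Bargaining

### A. The NBS of One Meeting

We define value functions recursively, starting from $U_0=R$ and $V_{n,0}=Q_n$. In Step $t$, with $i=n_t$, the pair's joint value and its *surplus* are

$$J_t=U_{t-1}+V_{i,t-1},\qquad \sigma_t(x)=\max_{a\in\mathcal X_i}J_t(a,x_{-i})-J_t(x)\ \ge0.$$

The pair moves to $\varphi_t(x)=(\hat a,x_{-i})$, where $\hat a$ attains the maximum.

The set of maximizers does not depend on the old term $x_i$. We call a tie rule *admissible* if the selected $\hat a$ is also a function of $t$ and $x_{-i}$ only. A fixed priority order on each $\mathcal X_i$ is admissible. Under such a rule, an indifferent pair may change its contract. We use admissible rules until Section V-D.

**Lemma 1 (NBS in Step $t$).** *With $t$ meetings left and standing contracts $(x,z)$, the final payoffs are $U_t(x)-\sum_nz_n$ for the MNO and $V_{n,t}(x)+z_n$ for APO $n$. For $i=n_t$ and $j\ne i$,*

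$$
\begin{aligned}
U_t(x)&=U_{t-1}(x)+\beta_t\sigma_t(x),\\
V_{i,t}(x)&=V_{i,t-1}(x)+(1-\beta_t)\sigma_t(x),\\
V_{j,t}(x)&=V_{j,t-1}(\varphi_t(x)).
\end{aligned}\tag{1}
$$

*The total $W_t=U_t+\sum_nV_{n,t}$ satisfies $W_t=\Psi\circ\varphi_1\circ\cdots\circ\varphi_t$.*

We write $x^*$ for the final profile, so that $\Psi(x^*)=W_T(0)$. The final payoffs are $U^*=U_T(0)$ and $\pi_n^*=V_{n,T}(0)$.

### B. An Example

Two access points can each carry zero or one unit. The MNO saves $96$ from one unit and $112$ from two, as with a convex serving cost. The APOs' costs are $48$ and $32$. Hence $\Psi(1,0)=48$, $\Psi(0,1)=64$, and $\Psi(1,1)=32$. The table lists $(U_t,V_{1,t},V_{2,t})$ for equal weights.

| $t$ | $n_t$ | $x=(0,0)$ | $x=(1,0)$ | $x=(0,1)$ | $x=(1,1)$ |
|---|---|---|---|---|---|
| 0 | – | (0, 0, 0) | (96, −48, 0) | (96, 0, −32) | (112, −48, −32) |
| 1 | 2 | (32, 0, 32) | (96, −48, 0) | (96, 0, −32) | (120, −48, −24) |
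| 2 | 1 | (40, 8, 0) | (96, −48, 0) | (96, 0, −32) | (132, −36, −32) |
| 3 | 2 | (52, 0, 12) | (98, −36, 2) | (96, 0, −32) | (132, −36, −32) |
| 4 | 1 | (57, 5, 2) | (98, −36, 2) | (96, 0, −32) | (132, −36, −32) |

With one round ($T=2$), the MNO leases the wrong access point, and the welfare is $48$. With two rounds, she signs APO 1, signs APO 2, and then pays APO 1 to cancel. The welfare is $64$. The wasteful contract still shifts rent, but it is never executed.

## V. One-to-Many Bargaining

### A. Traffic Offloading Profile under the NBS

The MNO attends every meeting, so an additional meeting at the start cannot hurt her. An APO can be hurt by a meeting that it does not attend. We therefore track each APO's *floor*, and the *gap* that the MNO's value and the floors leave unclaimed:

$$
m_{n,t}(a)=\min_{x:\,x_n=a}V_{n,t}(x),\qquad
G_t=\max_{x}\Big[\Psi^o-U_t(x)-\sum_nm_{n,t}(x_n)\Big].
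$$

The initial gap $G_0$ measures the payoff scale. Without externalities, $G_0=\max\Psi-\min\Psi$.

**Lemma 2 (Monotonicity).**

(a) *$U_t(x)$ and $m_{n,t}(a)$ are nondecreasing in $t$, and $G_t$ is nonincreasing.*

(b) *For all $s\ge t$ and all $x$, each bracket below is nonnegative, and*

$$[\Psi^o-W_s(x)]+[U_s(x)-U_t(x)]+\sum_n[V_{n,s}(x)-m_{n,t}(x_n)]\le G_t.\tag{2}$$

(c) *For all $t$, $U_t(x^o)=R(x^o)$ and $V_{n,t}(x^o)=m_{n,t}(x_n^o)=Q_n(x^o)$.*

(d) *If $i=n_t$, then $V_{i,t}(x)\ge Q_i(x^o)+U_t(x_i^o,x_{-i})-U_t(x)$.*

Lemma 2 implies that surpluses are small far from the deadline. That alone does not exclude an inefficient profile that no pair wants to leave. The next lemma supplies the missing ingredient.

An *$ij$-rectangle* consists of four profiles $v^{00},v^{01},v^{10},v^{11}$ that agree outside $\{i,j\}$. The first superscript determines coordinate $i$, and the second determines coordinate $j$. The interaction of a function $F$ on this rectangle is

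$$\square F=F(v^{11})+F(v^{00})-F(v^{10})-F(v^{01}).$$

**Lemma 3 (Back-to-Back Meetings).** *Suppose $n_t=i$, $n_{t-1}=j\ne i$, and $s<t\le s'$. Put $I=U_{s'}-U_s$. On every $ij$-rectangle,*

$$-\frac{I(v^{00})+I(v^{11})}{\beta}\ \le\ \square U_s\ \le\ \frac{I(v^{01})+I(v^{10})}{\beta}.$$

In words, the MNO profits from any interaction between two contracts when she renegotiates them consecutively. Her total gain is bounded, so the interactions must disappear. Her continuation value thus becomes *additive* across APOs, whatever the form of $R$. Lemma 2(d) then gives each APO a guarantee that does not depend on the other contracts. Together with the MNO's value, these guarantees add up to $\Psi^o$.

**Theorem 1 (Efficiency).** *Under Assumption 1 and any admissible tie rule, if the agenda contains $B$ disjoint sweeps, then*

$$\Psi^o-\Psi(x^*)\ \le\ G_T\ \le\ 2^{-\left\lfloor \beta B/(64N^4\kappa)\right\rfloor}\,G_0 .$$

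*In particular, let $\gamma$ be the difference between the two largest distinct values of a nonconstant $\Psi$. Then $x^*$ maximizes social welfare whenever the right-hand side is less than $\gamma$.*

Thus $O\big(\beta^{-1}N^5\kappa\log(2G_0/\gamma)\big)$ rounds suffice. The orders in those rounds can be chosen without knowing any payoff. We do not claim that the polynomial is optimal.

Random orders give a bound that is unaffected by how finely traffic is divided.

**Theorem 2 (Random Orders).** *Suppose Assumption 1 holds and ties follow fixed priority orders. Let $x^{*K}$ be the outcome of $K$ rounds whose orders are independent, uniformly random, and announced in advance. Then*

$$\sum_{K=0}^\infty\mathbf E\big[\Psi^o-\Psi(x^{*K})\big]\le\frac{N^3}{2\beta}\,G_0 .$$

With equal weights, the expected loss therefore exceeds $\varepsilon G_0$ for at most $N^3/\varepsilon$ values of $K$.

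### B. Payment Profile under the NBS

Consider a market without externalities. A *competitive equilibrium* consists of a profile $\bar x$ and tariffs $p_n:\mathcal X_n\to\mathbb R$ with $p_n(0)=0$. The profile must maximize $R(x)-\sum_np_n(x_n)$, and each $\bar x_n$ must maximize $Q_n(a)+p_n(a)$. The existence of such personalized nonlinear tariffs is familiar from menu auctions [21]. We show that bargaining finds them.

Define

$$\widetilde\Delta_n=\Psi^o-\Psi(0,x^o_{-n}),\qquad \Gamma_n=\Psi^o-\max_{x:\,x_n=0}\Psi(x).$$

The concurrent solution of [1, Theorem 2] gives APO $n$ the payoff $\widetilde\Delta_n/2$. The quantity $\Gamma_n$ is the APO's contribution when its traffic can be reassigned.

**Theorem 3 (Competitive Payoffs).** *Suppose there are no externalities, the tie rule is admissible, and every APO is met at least once.*

(a) *The tariffs $p_n(a)=m_{n,T}(0)-m_{n,T}(a)$ and the profile $x^o$ form a competitive equilibrium. Each player's bargaining payoff is within $G_T$ of its payoff in this equilibrium. No coalition can gain more than $G_T$ in total by trading on its own.*

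(b) *With $b_n=\min\{(1-\beta)\widetilde\Delta_n,\ \Gamma_n\}$,*

$$0\le\pi_n^*\le b_n+G_T,\qquad U^*\ge\Psi^o-\sum_nb_n-G_T.$$

(c) *If two agendas share their last $t$ meetings, including the weights and tie rules used there, each player's payoffs under them differ by at most $G_t$.*

By Theorem 1, these errors vanish geometrically in the number of sweeps. Part (c) shows that the payoffs converge as sweeps are added at the start, and that being met first gives no advantage in the limit. The order near the deadline may still affect the division.

For equal weights, part (b) shows that in the limit the MNO does at least as well as under concurrent bargaining, and each APO does at most as well. The difference can be large. In Section IV-B, concurrent bargaining gives APO 2 a payoff of $32$, whereas two rounds give it $2$.

### C. Protocol Effect

One might expect it to be enough to revisit every APO many times. For admissible tie rules in general, it is not.

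**Theorem 4 (Periodic Agendas).** *Let $\beta_t=1/2$, and let $n_1,n_2,\dots$ be periodic. The following are equivalent.*

(i) *In every market without externalities and under every admissible tie rule, $x^*$ is efficient for all sufficiently large $T$.*

(ii) *Every two APOs occupy consecutive positions somewhere in the sequence.*

Repeating one fixed round therefore has this guarantee exactly when $N\le3$. The proof of necessity uses exact ties. It does not settle the case of a fixed order with generic weights.

The next property shows that geometric convergence is the best possible. It also shows that returning to APOs who refused is not a substitute for revising signed contracts.

**Property 1 (Limits of Repeated Bargaining).** *Let $N=2$ and $\beta_t=1/2$.*

(a) *For every $T\ge1$, there is a market with binary leases and no externalities in which every agenda of $T$ meetings loses $2^{-T}G_0$.*

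(b) *Suppose signed leases cannot be revised, although unsigned APOs can be revisited. Then there is such a market with $\Psi^o>0$ in which every agenda, of any length, yields zero welfare.*

### D. Ties and Strategic Foundation

In the *random-proposer game*, the MNO proposes in Step $t$ with probability $\beta_t$, and APO $n_t$ proposes otherwise. The proposer offers a replacement contract, and the other party accepts or rejects it. All moves are public. Strategies may be mixed and may depend on the entire history.

**Theorem 5 (All Equilibria).** *Fix a market without externalities and an agenda. For Lebesgue-almost every $(\beta_1,\dots,\beta_T)\in[\beta,1)^T$, the values in (1) do not depend on how ties are broken. For these weights, the random-proposer game has a subgame-perfect equilibrium, and every such equilibrium has expected payoffs $U^*,\pi_1^*,\dots,\pi_N^*$.*

Consequently, once the bound of Theorem 1 is below $\gamma$, every such equilibrium is efficient with probability one.

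## VI. Model Extensions

**Interference.** Externalities are a known source of inefficiency in bilateral contracting [22], and Assumption 1 cannot simply be dropped. Take $\mathcal X_1=\{0,1\}$, $\mathcal X_2=\{0\}$, $R=x_1$, $Q_1=0$, and $Q_2=-2x_1$. The last meeting with APO 1 always selects the inefficient term $x_1=1$.

If profits are verifiable, an optional indemnity clause restores the assumption. Add a bit $e_n$ to each contract, where $e_n=1$ means that the MNO takes over APO $n$'s gain or loss. The payoffs become $R+\sum_ne_nQ_n$ and $(1-e_n)Q_n$. Welfare is unchanged, and any efficient profile with all $e_n=1$ satisfies Assumption 1. Theorems 1 and 2 then apply under arbitrary externalities.

**Several MNOs.** Suppose several MNOs and APOs deal through a broker, who takes the central role and maximizes her own payoff. MNO $k$ contracts for a traffic vector $y_k$ from a finite set, worth $R_k(y_k)$. APO $n$ contracts for a volume $x_n$, worth $Q_n(x_n)\le0$. The broker guarantees these values. She bears a default cost $P>\sum_k\max R_k$ unless $\sum_ky_{kn}=x_n$ for all $n$.

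This market has no externalities. Its unbalanced profiles have negative welfare, so its welfare maximizers are exactly the efficient balanced allocations. Theorems 1–3 and 5 therefore apply to the brokered oligopoly.

## VII. Conclusions

One pass of sequential Nash bargaining need not offload traffic efficiently. Under the stated assumptions, enough passes in varying orders do, for any valuation of the MNO. The reason is that back-to-back meetings make her continuation value additive. Without externalities, the resulting payoffs are those of a competitive equilibrium in the limit.

Several questions remain. We do not know whether one fixed order suffices for generic weights, or whether the half-life in Theorem 1 must depend on $\kappa$. Our bounds count meetings and say nothing about the cost of computing the strategies. Private information and direct bargaining between several MNOs and APOs are also outside our results.

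## Appendix: Proofs

### A. Proof for Lemma 1 in Section IV-A

The claim holds for $t=0$. Suppose it holds for $t-1$, and let $i=n_t$. Disagreement gives the pair the payoffs $U_{t-1}(x)-\sum_nz_n$ and $V_{i,t-1}(x)+z_i$.

A new contract with term $a$ gives them the total $J_t(a,x_{-i})-\sum_{n\ne i}z_n$, and the new payment divides this total freely. The weighted Nash product is therefore maximized by maximizing $J_t$ and splitting the gain $\sigma_t(x)$ in the proportions $\beta_t$ and $1-\beta_t$. The other contracts are unchanged, which gives (1).

Adding the equations in (1) gives $W_t=W_{t-1}\circ\varphi_t$, and $W_0=\Psi$. ∎

Equation (1) and admissibility have a consequence that we use repeatedly:

$$\text{if } i=n_t,\text{ then } U_t+V_{i,t}\text{ and each }V_{j,t}\ (j\ne i)\text{ are independent of }x_i.\tag{3}$$

In particular, if $n_{t+1}=n_t$, then Step $t+1$ changes no value function.

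### B. Proof for Lemma 2 in Section V-A

(a) Since $\sigma_t\ge0$, the values of the MNO and of APO $n_t$ do not decrease at any profile. For $j\ne n_t$, the map $\varphi_t$ preserves coordinate $j$, so $V_{j,t}(x)\ge m_{j,t-1}(x_j)$. Hence all floors are nondecreasing, and $G_t$ is nonincreasing.

(b) The first bracket is nonnegative because $W_s(x)$ is a value of $\Psi$. The others are nonnegative by (a). Their sum is $\Psi^o-U_t(x)-\sum_nm_{n,t}(x_n)$, which is at most $G_t$.

(c) Assumption 1 gives $m_{n,0}(x^o_n)=Q_n(x^o)$. For $t=0$ and $x=x^o$, the sum in (b) is therefore zero, and every bracket vanishes. Thus $U_s(x^o)=R(x^o)$ and $V_{n,s}(x^o)=Q_n(x^o)$. Finally, $m_{n,0}(x_n^o)\le m_{n,s}(x_n^o)\le V_{n,s}(x^o)$.

(d) By (3) and (c),

$$U_t(x)+V_{i,t}(x)=(U_t+V_{i,t})(x_i^o,x_{-i})\ge U_t(x_i^o,x_{-i})+Q_i(x^o).\qquad∎$$

### C. Proof for Lemma 3 in Section V-A

Put $F=U_{t-1}+\sigma_t$. By the definition of $\sigma_t$,

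$$F(x)=\max_aJ_t(a,x_{-i})-V_{i,t-1}(x).$$

The first term is independent of $x_i$. The second is independent of $x_j$, by (3) applied to Step $t-1$. Hence $\square F=0$ on every $ij$-rectangle. Moreover,

$$0\le F-U_s=(U_{t-1}-U_s)+\sigma_t\le\frac{(U_{t-1}-U_s)+\beta_t\sigma_t}{\beta}=\frac{U_t-U_s}{\beta}\le\frac I\beta .$$

Both inequalities now follow from $\square U_s=-\square(F-U_s)$. ∎

### D. Proof for Theorem 1 in Section V-A

For profiles $x,y$ and a function $F$, define the departure from additivity by

$$e(F;x,y)=F(x)-F(y)-\sum_n\big[F(x_n,y_{-n})-F(y)\big].$$

Let $f(S)$ be the value of $F$ at the profile equal to $x$ on $S$ and to $y$ elsewhere. With $[i]=\{1,\dots,i\}$,

$$e(F;x,y)=\sum_{i<j}\Big[f([i]\cup\{j\})-f([i])-f([i-1]\cup\{j\})+f([i-1])\Big].\tag{4}$$

Indeed, for fixed $j$, the sum over $i$ telescopes to $f([j])-f([j-1])-f(\{j\})+f(\emptyset)$. Summing over $j$ gives (4). Thus $e(F;x,y)$ is a sum of $\binom N2$ interactions, on rectangles that depend only on $x$ and $y$.

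Enlarging the sweeps if necessary, choose $0=\tau_0<\tau_1<\dots<\tau_B\le T$ so that Steps $\tau_k+1,\dots,\tau_{k+1}$ form a sweep. Write

$$U^k=U_{\tau_k},\qquad u_n^k(a)=U^k(a,x^o_{-n})-R(x^o),\qquad e^k(x)=e(U^k;x,x^o).$$

By Lemma 2, $u_n^k(a)$ is nondecreasing in $k$, $u_n^k(x_n^o)=0$, and

$$U^k(x)=R(x^o)+\sum_nu_n^k(x_n)+e^k(x).\tag{5}$$

Set

$$\ell=\left\lceil\frac{4(2N+1)N(N-1)}{\beta}\right\rceil\le\frac{8N^3}{\beta},\qquad q=4N\kappa,\qquad \Lambda=2\ell q\le\frac{64N^4\kappa}{\beta}.$$

Fix $k_0$ with $k_0+\Lambda\le B$, and put $G=G_{\tau_{k_0}}$. We prove that $G_{\tau_{k_0+\Lambda}}\le G/2$.

*Step I: At each profile, the MNO's value is often nearly additive.* Fix $x$. Apply Lemma 3 to each rectangle in (4), with $s=\tau_k$ and $s'=\tau_{k+1}$. By (2), the increments $U^{k+1}-U^k$ at any fixed corner sum to at most $G$ over $k\ge k_0$. Hence, for either choice of sign,

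$$\sum_{k=k_0}^{k_0+\Lambda-1}\max\{\pm e^k(x),0\}\le\binom N2\frac{2G}{\beta}=\frac{N(N-1)G}{\beta}.$$

Put $\eta=G/(4(2N+1))$. Among any $\ell$ consecutive indices in this range, some index has $e^k(x)\ge-\eta$, and some index has $e^k(x)\le\eta$. These indices may depend on $x$.

*Step II: In some window, the additive part barely moves.* By (2), the sum $S^k=\sum_n\sum_{a\in\mathcal X_n}u_n^k(a)$ grows by at most $\kappa G$ after $k_0$. Divide the range from $k_0$ to $k_0+\Lambda$ into $q$ windows of length $2\ell$. One of them, from $h$ to $h+2\ell$, satisfies

$$\delta:=S^{h+2\ell}-S^h\le\frac{\kappa G}{q}=\frac G{4N}.$$

*Step III: In the middle of this window, near-additivity holds at all profiles at once.* We claim that for every $x$ and every $t$ with $\tau_{h+\ell-1}\le t\le\tau_{h+\ell}$,

$$-\eta\ \le\ U_t(x)-R(x^o)-\sum_nu_n^h(x_n)\ \le\ \delta+\eta.\tag{6}$$

For the lower bound, choose $k\in\{h,\dots,h+\ell-1\}$ with $e^k(x)\ge-\eta$. Then use (5), together with $U_t(x)\ge U^k(x)$ and $u_n^k\ge u_n^h$.

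For the upper bound, choose $k\in\{h+\ell,\dots,h+2\ell-1\}$ with $e^k(x)\le\eta$. Then use (5), together with $U_t(x)\le U^k(x)$ and $\sum_n[u_n^k(x_n)-u_n^h(x_n)]\le\delta$.

*Step IV: The floors close half of the gap.* Each APO $i$ has a meeting $t$ with $\tau_{h+\ell-1}<t\le\tau_{h+\ell}$. Apply Lemma 2(d) there. Use the lower bound in (6) at $(x_i^o,x_{-i})$ and the upper bound at $x$. For every $x$, this gives

$$V_{i,t}(x)\ge Q_i(x^o)-u_i^h(x_i)-\delta-2\eta .$$

The right-hand side depends only on $x_i$. It is therefore a lower bound on $m_{i,t}(x_i)$, and hence on $m_{i,\tau_{h+\ell}}(x_i)$.

Sum over $i$, and add the lower bound in (6) for $U^{h+\ell}(x)$. The terms $u_i^h(x_i)$ cancel, leaving

$$U^{h+\ell}(x)+\sum_im_{i,\tau_{h+\ell}}(x_i)\ge\Psi^o-N\delta-(2N+1)\eta\ge\Psi^o-\frac G2 .$$

Thus $G_{\tau_{k_0+\Lambda}}\le G_{\tau_{h+\ell}}\le G/2$.

Iterating gives $G_T\le2^{-\lfloor B/\Lambda\rfloor}G_0$. Inequality (2) gives $\Psi^o-\Psi(x^*)\le G_T$. A loss smaller than $\gamma$ must be zero. ∎

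### E. Proof for Theorem 2 in Section V-A

Draw independent uniform orders $\rho_1,\rho_2,\dots$, and use $\rho_K$ for the $K$th round from the deadline. This places all horizons on one probability space.

Fix $K$ and put $t=KN$. The values at $t$ depend only on $\rho_1,\dots,\rho_K$. Let $\mathbf E_K$ denote expectation conditional on these orders, and put $I_K=U_{t+N}-U_t$. By (2),

$$\sum_{K\ge0}I_K(v)\le G_0\quad\text{for every profile }v.\tag{7}$$

Let $s_n$ be the surplus that Step $t+1$ would have at profile $0$ if $n_{t+1}=n$. The pair could choose $x_n^o$, so Lemma 2(c) gives

$$s_n\ge U_t(x_n^o,0_{-n})+Q_n(x^o)-U_t(0)-V_{n,t}(0).$$

Sum over $n$ and use $U_t(x^o)=R(x^o)$. Rearranging gives

$$\Psi^o-W_t(0)\le e(U_t;x^o,0)+\sum_ns_n.\tag{8}$$

Conditionally on $\rho_1,\dots,\rho_K$, the APO $n_{t+1}$ is uniform, and $I_K(0)\ge\beta s_{n_{t+1}}$. Therefore

$$\sum_ns_n\le\frac N\beta\,\mathbf E_K[I_K(0)].$$

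Next, consider an $ij$-rectangle in the expansion (4) of $e(U_t;x^o,0)$. With conditional probability $2/N$, APOs $i$ and $j$ are adjacent in $\rho_{K+1}$. On that event, Lemma 3 applies with $s=t$ and $s'=t+N$. Since $I_K\ge0$ always,

$$\square U_t\le\frac{N}{2\beta}\,\mathbf E_K\big[I_K(v^{01})+I_K(v^{10})\big].$$

The rectangles do not depend on $K$ or on the orders. Take expectations in (8), sum over $K$, and apply (7). The total is at most

$$\Big(N+N\binom N2\Big)\frac{G_0}{\beta}\le\frac{N^3G_0}{2\beta},$$

because $N\ge2$. ∎

### F. Proof for Theorem 3 in Section V-B

Write $m_n=m_{n,T}$. Lemma 2 gives $m_n(a)\ge Q_n(a)$, with equality at $a=x_n^o$. It also gives

$$R(x)+\sum_nm_n(x_n)\le U_T(x)+\sum_nm_n(x_n)\le\Psi^o,\tag{9}$$

with equality throughout at $x^o$.

(a) We have $Q_n(a)+p_n(a)\le m_n(0)$, with equality at $x_n^o$. By (9),

$$R(x)-\sum_np_n(x_n)\le\Psi^o-\sum_nm_n(0),$$

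with equality at $x^o$. Hence $(x^o,p)$ is a competitive equilibrium. It gives $m_n(0)\ge0$ to APO $n$ and $\Psi^o-\sum_nm_n(0)$ to the MNO.

Inequality (2) and the definition of $G_T$, both at $x=0$, give

$$0\le\pi_n^*-m_n(0)\le G_T,\qquad 0\le\Psi^o-\sum_nm_n(0)-U^*\le G_T.\tag{10}$$

If $x$ vanishes outside $S\subseteq\mathcal N$, then (9) and $m_n\ge Q_n$ imply

$$\Psi(x)\le\Psi^o-\sum_{n\notin S}m_n(0).\tag{11}$$

By (10), the right-hand side is at most $U^*+\sum_{n\in S}\pi_n^*+G_T$. This proves the claim for coalitions that contain the MNO. Other coalitions can obtain only zero.

(b) Taking $S=\mathcal N\setminus\{n\}$ in (11) gives $m_n(0)\le\Gamma_n$.

Let $y=(0,x^o_{-n})$, and let $t$ be the smallest index with $n_t=n$. APO $n$ is never met after Step $t$, so $V_{n,t-1}(y)=0$. In Step $t$ the pair can move from $y$ to $x^o$. By Lemma 2(c),

$$\sigma_t(y)\ge R(x^o)+Q_n(x_n^o)-U_{t-1}(y)=R(y)+\widetilde\Delta_n-U_{t-1}(y).$$

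Since $U_{t-1}(y)\ge R(y)$,

$$U_T(y)\ge U_{t-1}(y)+\beta\sigma_t(y)\ge R(y)+\beta\widetilde\Delta_n .$$

The second inequality in (9), at $y$, now gives $\Psi(y)+\beta\widetilde\Delta_n+m_n(0)\le\Psi^o$. Hence $m_n(0)\le(1-\beta)\widetilde\Delta_n$. Thus $m_n(0)\le b_n$, and (10) completes the proof.

(c) The two agendas have the same values at $t$. By (2), under either agenda $U^*$ lies in $[U_t(0),U_t(0)+G_t]$, and $\pi_n^*$ lies in $[m_{n,t}(0),m_{n,t}(0)+G_t]$. ∎

### G. Proof for Theorem 4 in Section V-C

If (ii) holds, any two consecutive periods form a sweep, and Theorem 1 gives (i).

Suppose instead that APOs 1 and 2 are never adjacent. Let

$$\mathcal X_1=\mathcal X_2=\{0,1\},\qquad R=4x_1x_2,\qquad Q_1=-x_1,\qquad Q_2=-2x_2.$$

Every other APO is a *recorder*. Its contract set is $\{0,1\}^2$, with null element $(0,0)$, and its term affects no payoff. Then $\Psi^o=1$, attained only when $x_1=x_2=1$.

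If APO 1 or APO 2 never appears, the outcome is inefficient. Otherwise, label them so that APO 2 has the meeting closer to the deadline.

First consider an auxiliary game without recorders, in which an indifferent pair keeps its contract. Backward induction gives the following values $(U,V_1,V_2)$.

| | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| Deadline | (0, 0, 0) | (0, −1, 0) | (0, 0, −2) | (4, −1, −2) |
| Last meeting with APO 2 | (0, 0, 0) | (1, −1, 1) | (1, 0, −1) | (4, −1, −2) |
| Last meeting with APO 1 | (0, 0, 0) | (1, −1, 1) | (2, 1, −2) | (4, −1, −2) |

Further meetings with APO 2 between these two change nothing. In the third row, $U+V_i$ is independent of $x_i$ for both $i$. In every earlier meeting the pair is therefore indifferent and keeps its contract. The welfare from $(0,0)$ is zero at every horizon.

We now reproduce this game with an admissible rule. A recorder chooses the term $(x_1,x_2)$ whenever it is a maximizer. If $n_t=i\in\{1,2\}$, let $t'>t$ be the least index with $n_{t'}\ne i$. Then $n_{t'}$ is a recorder. In Step $t$, ties favor the value of $x_i$ written in that recorder's contract. Any remaining ties follow a fixed priority. No choice refers to the contract being replaced.

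We claim the following for $t=0$ and for every $t$ at which a recorder is met. The values do not depend on the records, the recorders' values are zero, and the other values are those of the auxiliary game.

Suppose this holds at $s$. If $n_{s+1}$ is a recorder, nothing changes. Otherwise, Steps $s+1,\dots,t'-1$ all involve the same $i\in\{1,2\}$, and $n_{t'}$ is a recorder.

Since $J_{s+1}$ does not depend on the records, $U_{s+1}$ and $V_{i,s+1}$ equal their auxiliary values. So does $V_{3-i,s+1}$ at every profile where the record of $n_{t'}$ is correct. The recorders' values remain zero. By (3), Steps $s+2,\dots,t'-1$ change nothing. In Step $t'$ the pair is indifferent, so the surplus is zero and the record is made correct. This proves the claim at $t'$.

The argument also shows that the values at the intermediate steps equal the auxiliary ones whenever all records are correct. They are correct at the initial profile. Hence $W_T(0)=0<\Psi^o$ for every $T$. ∎

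### H. Proof for Property 1 in Section V-C

Take binary leases with $R=(2H+1)x_1x_2$ and $Q_n=-Hx_n$, where $H\ge1$. Then $x^o=(1,1)$, $\Psi^o=1$, and $G_0=H+1$. Let $y^i$ be the profile in which only APO $i$ is leased.

(a) Set $H=2^T-1$ and $d_t^i=H+1-U_t(y^i)$. Since $W_{t-1}\le1$ and $V_{n,t-1}(x)\ge Q_n(x_n)$, the surplus at $y^i$ is at most $d^i_{t-1}$, whichever APO is met. Thus $d_t^i\ge d_{t-1}^i/2$. As $d_0^i=2^T$, we get $d_{t-1}^i\ge2$ for $t\le T$.

We show by induction that all values at profile $0$ remain zero. If $n_t=n_{t-1}$, this follows from (3). Otherwise, put $i=n_t$. The function $V_{i,t-1}$ is independent of the other APO's term, by (3) if $t>1$ and by definition if $t=1$. Lemma 2(c) then gives $V_{i,t-1}(y^i)=V_{i,t-1}(x^o)=-H$. Therefore

$$J_t(y^i)=1-d_{t-1}^i<0=J_t(0).$$

No lease is signed, and the final loss is $1=2^{-T}G_0$.

(b) Set $H=2$. Suppose APO $i$ is irrevocably leased. The last meeting with the other APO, if one remains, has surplus $3$ and gives the MNO $3/2$. Earlier meetings add no surplus. The first lease therefore has joint value at most $3/2-2<0$ for its signers. By backward induction, it is never signed. ∎

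### I. Proof for Theorem 5 in Section V-D

Compute (1) using fixed priority orders. The finite set $A_s=\sigma_s(\mathcal X)$ depends only on $\beta_1,\dots,\beta_{s-1}$. Call $\beta_s$ *exceptional* if

$$\sum_{r=1}^s(1-\beta_r)(a_r-a_r')=\psi-\psi'\tag{12}$$

for some $\psi,\psi'\in\Psi(\mathcal X)$ and $a_r,a_r'\in A_r$ with $a_s\ne a_s'$.

Given $\beta_1,\dots,\beta_{s-1}$, only finitely many values of $\beta_s$ are exceptional. The surpluses are Borel functions of the weights. By Fubini's theorem, almost every weight vector has no exceptional coordinate. Fix such a vector.

*Step I: Ties do not affect third parties.* Since there are no externalities, induction on (1) shows that

$$V_{j,t}(x)=Q_j(x_j)+\sum_{s\le t:\ n_s=j}(1-\beta_s)a_s\quad\text{for some }a_s\in A_s.\tag{13}$$

Let $i=n_t$. Suppose $x$ and $x'$ differ only in coordinate $i$, and $J_t(x)=J_t(x')$. We have $J_t=W_{t-1}-\sum_{j\ne i}V_{j,t-1}$, and $W_{t-1}$ takes values in $\Psi(\mathcal X)$. Substituting (13) at $x$ and $x'$ gives

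$$\sum_{s<t:\ n_s\ne i}(1-\beta_s)(a_s-a_s')=W_{t-1}(x)-W_{t-1}(x').$$

If some $a_s\ne a_s'$, the largest such $s$ yields an equation of the form (12), which is excluded. Hence all the corresponding terms agree, and $V_{j,t-1}(x)=V_{j,t-1}(x')$ for every $j\ne i$.

The pair's own values in (1) do not depend on the selected maximizer either. By induction, every way of breaking ties gives the same values.

*Step II: Equilibrium payoffs are unique.* Suppose that all equilibria of all subgames with $t-1$ meetings left have the expected payoffs of Lemma 1. In Step $t$, the responder can secure its disagreement payoff by rejecting. For every $\varepsilon>0$, the proposer can secure its own disagreement payoff plus $\sigma_t(x)-\varepsilon$, by making a strictly acceptable offer.

The pair's total gain is at most $\sigma_t(x)$. The proposer therefore gains exactly $\sigma_t(x)$, the responder gains nothing, and the resulting profile maximizes $J_t(\cdot,x_{-i})$ with probability one. By Step I, each third party $j$ receives $V_{j,t-1}(\varphi_t(x))+z_j$. Averaging over the proposer gives (1).

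*Step III: An equilibrium exists.* Let each responder accept exactly when its continuation payoff does not fall. Let each proposer offer the term selected by $\varphi_t$, with the payment that makes the responder indifferent. No one-step deviation is profitable, and the horizon is finite. These strategies therefore form a subgame-perfect equilibrium. ∎

## References

[1] L. Gao, G. Iosifidis, J. Huang, L. Tassiulas, and D. Li, "Bargaining-based mobile data offloading," *IEEE J. Sel. Areas Commun.*, 2014. arXiv:1405.5641.

[2] R. H. Coase, "The problem of social cost," *J. Law Econ.*, 1960.

[3] H. Yu, M. H. Cheung, and J. Huang, "Cooperative Wi-Fi deployment: A one-to-many bargaining framework," arXiv:1608.01827, 2016.

[4] G. Iosifidis, L. Gao, J. Huang, and L. Tassiulas, "A double-auction mechanism for mobile data-offloading markets," *IEEE/ACM Trans. Netw.*, 2015.

[5] J. F. Nash, "The bargaining problem," *Econometrica*, 1950.

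[6] S. Moresi, S. C. Salop, and Y. Sarafidis, "A model of ordered bargaining with applications," working paper, 2008.

[7] L. M. Marx and G. Shaffer, "Rent shifting and the order of negotiations," *Int. J. Ind. Organ.*, 2007.

[8] J. Münster and M. Reisinger, "Sequencing bilateral negotiations with externalities," ECONtribute Discussion Paper 096, 2021.

[9] P. Aghion and P. Bolton, "Contracts as a barrier to entry," *Amer. Econ. Rev.*, 1987.

[10] L. A. Stole and J. Zwiebel, "Intra-firm bargaining under non-binding contracts," *Rev. Econ. Stud.*, 1996.

[11] C. C. de Fontenay and J. S. Gans, "Bilateral bargaining with externalities," *J. Ind. Econ.*, 2014.

[12] A. Collard-Wexler, G. Gowrisankaran, and R. S. Lee, "'Nash-in-Nash' bargaining: A microfoundation for applied work," *J. Polit. Econ.*, 2019.

[13] D. J. Seidmann and E. Winter, "A theory of gradual coalition formation," *Rev. Econ. Stud.*, 1998.

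[14] A. Okada, "The efficiency principle in non-cooperative coalitional bargaining," *Japanese Econ. Rev.*, 2000.

[15] A. Gomes and P. Jehiel, "Dynamic processes of social and economic interactions: On the persistence of inefficiencies," *J. Polit. Econ.*, 2005.

[16] K. Hyndman and D. Ray, "Coalition formation with binding agreements," *Rev. Econ. Stud.*, 2007.

[17] D. Abreu and M. Manea, "Bargaining and efficiency in networks," *J. Econ. Theory*, 2012.

[18] J. Watson, "Contractual chains," *Econometrica*, vol. 92, no. 5, pp. 1735–1774, 2024.

[19] S. Finster, P. W. Goldberg, E. Lock, and M. Tullii, "Decentralized dynamics in trading networks," arXiv:2602.20868, 2026.

[20] B. Alspach, "The wonderful Walecki construction," *Bull. Inst. Combin. Appl.*, 2008.

[21] B. D. Bernheim and M. D. Whinston, "Menu auctions, resource allocation, and economic influence," *Quart. J. Econ.*, 1986.

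[22] I. Segal, "Contracting with externalities," *Quart. J. Econ.*, 1999.
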